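# Dictionary Learning at Finite Precision: Size Bounds for Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary *$s$-represents* a data set in $\mathbb R^d$ if every data point is exactly a linear combination of at most $s$ dictionary vectors. Sitharam, Tarifi and Wang showed that $m$ generic points need at least $\frac{d-s}{d-1}m$ vectors. We determine how far a linear bound survives for data from the cube $\{-N,\dots,N\}^d$, with $2\le s<d$ fixed. For $m$ independent uniform samples, with high probability the smallest real dictionary has size $\Omega(m)$ if $m=O(N^\gamma)$ and size $o(m)$ if $m/N^\gamma\to\infty$, where $\gamma=\frac ds\cdot\frac{d-s}{d-1}$.

For $d=3$ and $s=2$ we find this size for all $m$: up to a factor $N^{o(1)}$ it is $\min\{m,(mN^9)^{1/13},N^{4/5}\}$. In this case $\Theta(N^{3/4})$ vectors represent 99% of the cube, but the whole cube takes $N^{4/5}$, up to logarithmic factors. For $s=d-1$ and every $d\ge3$, we prove that the whole cube takes polynomially more than $N^\gamma$ vectors.

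## 1. Introduction

A dictionary that $s$-represents a data set is a realization of a *pinned subspace-incidence system* [12]. The data points are the pins, and each pin must lie on a subspace spanned by $s$ dictionary vectors. From this viewpoint, Sitharam, Tarifi and Wang [12] obtain the lower bound $\frac{d-s}{d-1}m$ for $m$ pins outside a set of measure zero.

Data stored with finitely many bits form a set of measure zero, so that bound says nothing about them. It must also fail when the precision is too low, since one dictionary then serves all possible data. This leads to the following problem.

**Problem 1 (Finite-precision dictionary size).** How large a real dictionary is needed for $m$ points of $B_N=\{-N,\dots,N\}^d$? For which $m$ and $N$ does a bound linear in $m$ still hold?

Earlier work on covering lattice points includes the following.

- The least number of $s$-dimensional linear subspaces covering $B_N$ is $\Theta(N^{d(d-s)/(d-1)})$. This is due to Bárány, Harcos, Pach and Tardos [3] for $s=d-1$, and to Balko, Cibulka and Valtr [2] and Sudakov and Tomon [13] in general. Since $n$ vectors span $O(n^s)$ subspaces, the whole cube needs $\Omega(N^\gamma)$ vectors. The evasive sets of [13] give $m$-point sets that need $\Omega(m^{1/s})$.
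- Alon [1] determined, up to a logarithm, how many grid points are needed for their connecting lines to cover an *affine* grid. For the $N\times N$ grid the exponent is $2/3$.
- Mulayoff and Michaeli [8] study dictionaries that represent all real vectors approximately.

We know of no earlier result that locates the threshold in Problem 1.

## 2. Contributions

For random integer data and all fixed $2\le s<d$, Theorem 9 gives the following.

- A linear lower bound holds precisely when $m=O(N^\gamma)$. Thus $\gamma^{-1}\log_2m+O(1)$ bits per coordinate are necessary and sufficient. No logarithmic factor is lost.
- The bound $(\frac{d-s}{d-1}-o(1))m$ holds once $\log N/\log m\to\infty$.

We then show that $\gamma$ does not tell the whole story.

- In the projective plane ($d=3$, $s=2$), the whole cube needs $N^{4/5}$ vectors, up to logarithms. This raises the lower bound $N^{3/4}$ that follows from [3] to the correct exponent. Random samples pass through the three regimes of Table 1 (Theorem 10).
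- For $s=d-1$ we raise the exponent of the lower bound for the cube from $\gamma=1/(d-2+1/d)$ to $1/(d-2+2^{1-d})$. We also construct data that keep a linear bound at lower precision than uniform data do (Theorem 15). We prove a matching upper bound only for $d=3$.

| Number of samples | $m\le N^{3/4}$ | $N^{3/4}\le m\le N^{7/5}$ | $m\ge N^{7/5}$ |
|---|---|---|---|
| Dictionary size | $m$ | $m^{1/13}N^{9/13}$ | $N^{4/5}$ |

*Table 1: Uniform samples with $d=3$, $s=2$, up to factors $N^{o(1)}$.*

Counting zero patterns is a familiar method from matrix rigidity [9]. Used alone it loses a factor $\log N$ at the threshold, which we remove by showing that only short integer vectors are useful in a dictionary. The planar upper bound adapts the determinant method of Bombieri and Pila [4] and a covering idea of Kleinbock and Margulis [7]. We do not use the rigidity characterization of [12].

## 3. Preliminaries

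**Definition 1.** For a finite $D\subset\mathbb R^d$, a *span* of $D$ is a subspace spanned by at most $s$ of its vectors. We write $\operatorname{rep}(D)$ for the set of points of $B_N$ that lie on a span of $D$. For $X\subseteq B_N$, let $n_s(X)$ be the least size of a $D$ with $X\subseteq\operatorname{rep}(D)$.

Let $\mu$ be the uniform measure on $B_N$. Samples are counted with multiplicity, and $N$ is always large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, and in Sections 5 and 6 also on $\varepsilon$.

A lattice is *primitive* if it is the intersection of $\mathbb Z^d$ with a subspace. We write $\Lambda^\perp$ for the lattice of integer vectors orthogonal to $\Lambda$, and $\Lambda_x=\mathbb Z^d\cap x^\perp$. We use these standard facts [5, 11] about a rank $r$ lattice with successive minima $\lambda_1\le\dots\le\lambda_r$.

- **(L1)** $\lambda_1\cdots\lambda_r\asymp\det\Lambda$. In rank two the minima are attained by a basis, called *reduced*.
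- **(L2)** If $T\gtrsim\lambda_r$, there are $\asymp T^r/\det\Lambda$ lattice vectors of norm at most $T$.
- **(L3)** If $\Lambda$ is primitive, then $\det\Lambda^\perp=\det\Lambda$.
- **(L4)** In rank two, there are $\lesssim1+T^2/\det\Lambda$ primitive vectors of norm at most $T$, and their reciprocal norms sum to $\lesssim1/\lambda_1+T/\det\Lambda$. If $T/\lambda_2$ exceeds a large constant, then $\gtrsim T^2/\det\Lambda$ primitive vectors have norm in $[T/2,T]$.

We also need two standard sampling estimates.

**Lemma 2.** Let $X$ consist of $m$ independent samples from a probability measure $\nu$. Let the sets $A_i$ satisfy $\nu(A_i)\le\eta^2<1$ and carry weights $\pi_i>0$ of sum at most $1$. With probability at least $1-e^{-u}$, every $i$ satisfies
$$|X\cap A_i|\log(1/\eta)\le m+\log(1/\pi_i)+u.$$

*Proof.* We have $\mathbb E\,\eta^{-|X\cap A_i|}\le(1+\eta)^m\le e^m$. Apply Markov's inequality and a union bound. ∎

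**Lemma 3.** For $1\le n\le N^d$, there are $N^{O(n)}$ sets $\operatorname{rep}(D)$ with $|D|\le n$. If each has $\nu$-measure at most $\eta^2<1$, then with probability at least $1-e^{-m}$ none contains more than $(2m+O(n\log N))/\log(1/\eta)$ of $m$ independent samples from $\nu$.

*Proof.* The set $\operatorname{rep}(D)$ is determined by which minors vanish in the matrices $[D_I\mid x]$, for $|I|\le s$ and $x\in B_N$. These are $N^{O(1)}$ polynomials of bounded degree in $dn$ variables. By [10], $a$ polynomials of degree at most $b$ in $v$ variables have at most $\binom{ab+v}{v}$ zero patterns. The second claim follows from Lemma 2 with equal weights. ∎

## 4. Random Data in Arbitrary Dimension

Put $k=d-s$, $h=N^{\gamma/d}$ and $h_*=N^{1/(d-1)}$. Then
$$h^d=N^\gamma,\qquad h^s=h_*^k,\qquad h^{s(d-1)}=N^k.$$

### 4.1 Required Lattice Properties

The first claim below is due to Schmidt [11].

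**Lemma 4.** There are $\lesssim T^d$ primitive rank $r$ lattices in $\mathbb Z^d$ with determinant at most $T$. For $R>1$, only $\lesssim T^d/R$ of them have $\lambda_r\ge R\lambda_1$.

*Proof.* Fix powers of two $t_i$ with $t_i\le\lambda_i<2t_i$. Let independent vectors $v_i$ attain the minima, and let $\Lambda_i$ be the primitive lattice in the span of $v_1,\dots,v_i$. By (L2), the coset $v_i+\Lambda_{i-1}$ has $\gtrsim\prod_{j<i}t_i/t_j$ vectors of norm at most $4t_i$. Given $\Lambda_{i-1}$, each of them determines $\Lambda_i$. So the number of lattices is
$$\lesssim(t_1\cdots t_r)^d\prod_{j<i}t_j/t_i=(t_1\cdots t_r)^d\prod_{i<r}\rho_i^{-i(r-i)},\qquad \rho_i=t_{i+1}/t_i.$$
For fixed ratios $\rho_i$, the first factor sums to $\lesssim T^d$. The sum of the second factor over the ratios converges. Its part with $\prod\rho_i\ge R/2$ is $\lesssim1/R$: this is immediate for $r=2$, and for $r\ge3$ all exponents $i(r-i)$ are at least $2$. ∎

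**Lemma 5.** Any $F$ subspaces of dimension at most $s$ cover $\mu$-measure $\lesssim(F/h^{ds})^{1-1/d}$. If none contains $s$ independent points of $B_N$, the bound improves by a factor $N$.

*Proof.* Replace each subspace by the span of its points in $B_N$, and remove repetitions. One of dimension $r$ with primitive lattice $\Lambda$ contains $\lesssim N^r/\det\Lambda$ such points. By Lemma 4, the $i$th smallest determinant in rank $r\ge1$ is $\gtrsim i^{1/d}$. Hence the subspaces of dimension $r$ cover $\lesssim N^rF^{1-1/d}$ points. Divide by $N^d$. ∎

**Definition 6.** Let $q\ge2$. A primitive rank $s$ lattice $\Lambda$ is *$q$-balanced* if $h^s/q\le\det\Lambda\le qh^s$ and, in both $\Lambda$ and $\Lambda^\perp$, the last minimum is at most $q^{d+1}$ times the first.

By (L1) and (L3), a balanced lattice satisfies
$$h/q^{d+2}\lesssim\lambda_1(\Lambda)\le\lambda_s(\Lambda)\lesssim q^{d+2}h,\qquad\lambda_k(\Lambda^\perp)\lesssim q^{d+2}h_*.\tag{1}$$
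By Lemma 4, only $\lesssim h^{ds}/q$ primitive rank $s$ lattices of determinant at most $qh^s$ are unbalanced. Lemma 5 then gives
$$\mu(\text{union of these unbalanced lattices})\lesssim q^{-1/2}.\tag{2}$$

Call a nonzero real vector *$R$-short* if it is parallel to an integer vector of norm at most $Rh$.

**Lemma 7.** Let $1\le R\le h_*$. A nonzero vector $p$ that is not $R$-short lies in the real span of at most $q^{O(1)}h^{d(s-1)}/R$ lattices that are $q$-balanced.

*Proof.* Suppose there is such a lattice $\Lambda$. Let $T\asymp q^{d+2}h_*$ be the last bound in (1). Let $W$ be the primitive lattice in the span of all integer vectors orthogonal to $p$ of norm at most $T$, and let $d-j$ be its rank.

For every such $\Lambda$, the space spanned by $\Lambda^\perp$ is spanned by $k$ vectors of $W$ of norm at most $T$. So the number of lattices is $\lesssim(T^{d-j}/\det W)^k$.

If $j=1$, then $W^\perp$ is generated by a vector parallel to $p$, so $\det W>Rh$. If $j\ge2$, then $W^\perp\subseteq\Lambda$, so $\det W\gtrsim(h/q^{d+2})^j$. Since $R\le h_*$, both cases give $T^{d-j}/\det W\le q^{O(1)}N/(Rh)$. Finally, $(N/h)^k=h^{d(s-1)}$. ∎

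**Lemma 8.** There is a constant $a>0$ with the following property. If $|D|\le h^d$, $1\le R\le h_*$, and $D'$ is the set of $R$-short vectors of $D$, then $\mu(\operatorname{rep}(D)\setminus\operatorname{rep}(D'))\lesssim R^{-a}$.

*Proof.* Each point in question lies on one of $\lesssim h^{ds}$ spans that contain a nonzero vector of $D\setminus D'$. We divide these spans into four classes.

1. Those without $s$ independent points of $B_N$ cover measure $\lesssim1/N$, by Lemma 5.
2. Of the others, those whose lattice has determinant above $qh^s$ cover measure $\lesssim h^{ds}N^{-k}/(qh^s)=1/q$.
3. The remaining unbalanced ones cover measure $\lesssim q^{-1/2}$, by (2).
4. The balanced ones number at most $q^Ch^{ds}/R$ for a constant $C\ge1$, by Lemma 7. They cover measure $\lesssim(q^C/R)^{1-1/d}$.

Take $q=\max\{2,R^{1/(2C)}\}$. ∎

### 4.2 Characterizing Dictionary Size

**Theorem 9 (random data).** Fix $2\le s<d$. Let $X$ consist of $m$ independent uniform points of $B_N$, with $m$ and $N$ sufficiently large. There are constants $c,C>0$ such that the following hold.

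(a) With probability at least $1-2e^{-m}$, every dictionary that represents at least half of $X$ has at least $c\min\{m,N^\gamma\}$ vectors.

(b) For every $\varepsilon>0$, some dictionary of size at most $C_\varepsilon N^\gamma$ represents a $1-\varepsilon$ fraction of $B_N$.

(c) With probability at least $1-e^{-m}$, we have $n_s(X)\ge\big(\frac{d-s}{d-1}-C\frac{\log m}{\log N}\big)m$.

In particular, as $m,N\to\infty$, $n_s(X)/m\to0$ in probability if and only if $m/N^\gamma\to\infty$.

To prove (a) we sort the dictionary vectors by length. Longer vectors allow more choices, but by Lemma 8 they cover less, and the two effects cancel at every scale.

*Proof.* (a) Let $\varepsilon>0$ be a small constant and $n=\lfloor\varepsilon\min\{m,h^d\}\rfloor$. Put $R_j=(h^d/n)^{2^j}$, and let $J\ge0$ be the least index with $R_J>h_*$. For a dictionary $D$ of size at most $n$, let $D^j$ be the set of its $R_j$-short vectors for $j<J$, and let $D^J=D$. Define
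$$A_0=\operatorname{rep}(D^0),\qquad A_j=\operatorname{rep}(D^j)\setminus\operatorname{rep}(D^{j-1})\quad(1\le j\le J).$$
Lemma 5 gives $\mu(A_0)\lesssim1/R_0$, and Lemma 8 gives $\mu(A_j)\lesssim R_j^{-a/2}$ for $j\ge1$. Since $R_j\ge1/\varepsilon$, for small $\varepsilon$ we have $\mu(A_j)\le R_j^{-2b}$ for all $j$, where $b=\min\{a,1\}/8$.

We identify parallel vectors. Let $\Omega_i$ be the set of $R_i$-short directions, with $\Omega_{-1}=\emptyset$. Then $|\Omega_i|\le(3R_ih)^d\le nR_i^{d+2}$. Give each $p\in\Omega_i\setminus\Omega_{i-1}$ the weight $z_p=R_i^{-d-3}$, so that $\sum z_p\le n$. The numbers $\pi(E)=e^{-n}\prod_{p\in E}z_p$, over finite sets $E$ of these directions, therefore sum to at most $1$.

For $j<J$, the set $A_j$ is determined by $D^j$. Let $n_i=|D^i\setminus D^{i-1}|$, with $D^{-1}=\emptyset$. Apply Lemma 2 with the weights $\pi(D^j)$, $\eta=R_j^{-b}$ and $u=(j+1)m$. Simultaneously for all $D$, it gives
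$$|X\cap A_j|\le\frac{(j+3)m}{b\,2^j\log(1/\varepsilon)}+\frac{d+3}{b}\sum_{i\le j}2^{i-j}n_i.$$
By Lemma 3 there are $N^{O(n)}$ possible sets $A_J$. Since $\log R_J\gtrsim\log N$, Lemma 2 with equal weights and $u=(J+1)m$ gives
$$|X\cap A_J|\le\frac{(J+2)m}{b\,2^J\log(1/\varepsilon)}+O(n).$$
The total failure probability is at most $2e^{-m}$. Summing over $j$, every $D$ represents $O(m/\log(1/\varepsilon)+\varepsilon m)$ samples. This is less than $m/2$ for small $\varepsilon$.

(b) Let $0\ne x\in B_N$. Since $\det\Lambda_x\lesssim N$, the first $k$ minima of $\Lambda_x$ have product $\lesssim N^{k/(d-1)}=h^s$. The integer vectors orthogonal to the corresponding $k$ vectors form a primitive rank $s$ lattice. It contains $x$ and has determinant $\lesssim h^s$.

For a large constant $q=q(\varepsilon)$, (2) shows that this lattice is $q$-balanced for all but an $\varepsilon$ fraction of the points. By (1), the integer vectors of norm $O(q^{d+2}h)$ then form the required dictionary.

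(c) Fix $n\le m$ and one of the at most $m^{sm}$ ways to assign supports to the samples. Let $Z\subseteq\mathbb C^{dm}$ be the Zariski closure of the set of data matrices representable with these supports. Dictionary vectors can be rescaled, so $\dim Z\le n(d-1)+sm$.

The graph of the parametrization is cut out by $dm$ quadrics. Bézout's inequality [6] therefore gives $\deg Z\le2^{dm}$. It also shows, by slicing with coordinate hyperplanes, that $Z$ contains at most $(2N+1)^{\dim Z}\deg Z$ points of $B_N^m$. Hence
$$\Pr[n_s(X)\le n]\le m^{sm}2^{dm}(2N+1)^{n(d-1)-km},$$
which gives (c).

For the last assertion, use (a) in one direction. In the other, add the unrepresented samples to the dictionary of (b). ∎

## 5. Data in the Projective Plane

In this section $d=3$ and $s=2$, so $\gamma=3/4$. A primitive vector $w$ defines the projective *line* $w^\perp$, of *height* $|w|$.

**Theorem 10 (main theorem).** Let $d=3$ and $s=2$.

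(a) For large $N$, $\;N^{4/5}\lesssim n_2(B_N)\le N^{4/5}(\log N)^{O(1)}$.

(b) Let $X$ consist of $m$ independent uniform points of $B_N$, and let $\Phi=\min\{m,(mN^9)^{1/13},N^{4/5}\}$. For every $\varepsilon>0$, with probability tending to $1$ as $m,N\to\infty$,
$$\frac{\Phi}{2\log N}\le n_2(X)\le\Phi N^\varepsilon.$$

The exponent $4/5$ comes from pencils. About $H^2$ lines of height $H$ pass through $(0,0,1)$, and each carries about $N^2/H$ pins. A dictionary of size $n$ must either spend a vector on each line, or cover the pins of some line by $n^2$ crossings. So $n\gtrsim\min\{H^2,N/\sqrt H\}$, which is largest at $H=N^{2/5}$. The main work is to show that nothing worse occurs.

### 5.1 A Hard Set of Pins

**Lemma 11.** Let $N^{3/4}\le n\le N^{4/5}/2$. There is $T\subseteq B_N$ with $|T|\gtrsim(N/n)^{12}$ such that every dictionary $D$ represents a fraction $\lesssim|D|/n$ of $T$.

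*Proof.* Put $t=N/n$ and $r=t^4/n$, so that $32\le r\le t$ and $t^4\le N$. As *centers* take the $\gtrsim r^3$ primitive vectors of norm at most $r/3$, up to sign.

By (L4), each center lies on $\gtrsim t^4/r=n$ lines with height in $[t^2/4,t^2/2]$. Choose the same number $\asymp n$ of these lines at each center. No chosen line contains two centers, since its height would then be at most $r^2/9<t^2/4$.

By (L4) again, each chosen line contains $\gtrsim N^2/t^2=n^2$ pairwise nonparallel primitive vectors with norm in $[N/2,N]$. Put the same number $\asymp n^2$ from each line into $T$. Two chosen lines meet in a primitive vector of norm at most $t^4/4<N/2$, so no point is chosen twice. Thus $|T|\gtrsim r^3n^3=t^{12}$.

At most $|D|$ of the lines through a given center are spans of $D$, because each needs its own vector not parallel to the center. On any other chosen line, $D$ represents at most $|D|^2$ points of $T$. For $|D|\le n$, the represented fraction is therefore $\lesssim|D|/n+|D|^2/n^2\lesssim|D|/n$. For $|D|>n$ the claim is trivial. ∎

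### 5.2 The Lines Through a Given Pin

We will choose dictionary vectors at random. A line that contains a very short integer vector is then unlikely to be spanned. We show that every pin without a line of small height has many lines that avoid very short vectors, unless there is an algebraic obstruction.

Fix $\varepsilon>0$, a primitive $x\in\mathbb Z^3$ of large norm $M$, and $1\le t\le M^{1/4-\varepsilon}$. Put
$$K=M/t^2,\qquad Y=M/t^4=K^2/M,\qquad L=\lceil\log M\rceil,\qquad\kappa=\lceil1/\varepsilon\rceil.$$
We write $f\preceq g$ for $f\le L^{O(1)}g$.

Choose $\ell\in\mathbb Z^3$ with $\ell\cdot x=1$ and $|\ell|\lesssim M$. The map $(\alpha,w)\mapsto p=\alpha x+w\times\ell$ is an isomorphism $\mathbb Z\oplus\Lambda_x\to\mathbb Z^3$, with inverse $p\mapsto(\ell\cdot p,\,x\times p)$. Splitting $p$ along $x$ and $x^\perp$ gives a real linear form $\theta$ with
$$|p|^2=M^2(\alpha-\theta(w))^2+|w|^2/M^2.\tag{3}$$

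**Definition 12.** A *section of degree $e\ge1$* is a map $P(w)=F(w)\,x+G(w)\,w\times\ell$ on the real plane $x^\perp$. Here $F$ and $G\ne0$ are integer binary forms on $\Lambda_x$ of degrees $e$ and $e-1$, with no common factor other than $\pm1$.

A section satisfies $P(w)\cdot w=0$. For primitive $w\in\Lambda_x$, the vector $P(w)$ is a primitive vector multiplied by $\delta(w)=\gcd(F(w),G(w))\ge1$.

**Lemma 13.** If $\lambda_1(\Lambda_x)\ge t^2$, then at least one of the following holds.

(i) There are $\succeq Y$ lines $w^\perp$ through $x$ with $|w|\preceq K$ and $\lambda_1(\Lambda_w)\succeq t$.

(ii) Some section of degree $2\le e\le\kappa$ satisfies $|P(w)|\le t(|w|/K)^e$ for all $w\in x^\perp$.

*Proof.* Assume that (ii) fails. Let $B$ be a large constant. Call a primitive $w\in\Lambda_x$ *good* if $\lambda_1(\Lambda_w)>t/L^B$. Until the last step, implied constants do not depend on $B$.

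**Step 1: windows.** For an angle $\varphi$, let $a_\varphi,b_\varphi$ be the orthonormal frame of $x^\perp$ rotated by $\varphi$. Define
$$\|w\|_\varphi=\max\{|w\cdot a_\varphi|/K,\ |w\cdot b_\varphi|/t^2\}.$$
The unit ball of this norm has area $4M=4\det\Lambda_x$. Call $\varphi$ *regular* if $\|w\|_\varphi>1/L$ for all nonzero $w\in\Lambda_x$.

A primitive $w$ can violate this only if $|w|\le2K/L$, and then only on a set of angles of measure $\lesssim t^2/(L|w|)$. By (L4) and $\lambda_1(\Lambda_x)\ge t^2$, the irregular angles have measure $\lesssim1/L$.

For regular $\varphi$, Minkowski's second theorem gives a basis $u,v$ of $\Lambda_x$ with $\|u\|_\varphi,\|v\|_\varphi\lesssim L$. Its determinant is $Kt^2$. So, after reordering and changing signs, $u\cdot a_\varphi\ge0$ and $v\cdot a_\varphi\gtrsim K/L$. Take the first such basis in a fixed enumeration. The *window* at $\varphi$ consists of the primitive vectors $w_i=u+iv$ for $1\le i\le L$. They satisfy
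$$K\preceq|w_i|\preceq K,\qquad\angle(w_i,a_\varphi)\preceq1/Y.\tag{4}$$
By Cramer's rule, any real $w\in x^\perp$ has coordinates $\preceq\|w\|_\varphi$ in this basis.

A regular angle is *good* if its window contains a good vector, and *bad* otherwise. In Steps 2–4 we fix a bad angle $\varphi$.

**Step 2: a bad window yields a section.** Choose primitive $p_i\in\Lambda_{w_i}$ with $|p_i|\le t/L^B$. Then $x\times p_i=g_iw_i$ for a nonzero integer $g_i$, which is coprime to $\alpha_i=\ell\cdot p_i$. By (3) and (4),
$$|g_i|\preceq t^3,\qquad|\alpha_i-g_i\theta(w_i)|\le t/M.$$
Consider the $L\times(2\kappa+1)$ integer matrix with rows
$$(\alpha_i,\ \alpha_ii,\ \dots,\ \alpha_ii^{\kappa-1},\ g_i,\ g_ii,\ \dots,\ g_ii^\kappa).$$
Since $\theta(w_i)$ is an affine function of $i$, column operations replace each $\alpha_i$ by $\alpha_i-g_i\theta(w_i)$. Every maximal minor therefore has absolute value
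$$\preceq(t/M)^\kappa t^{3(\kappa+1)}=t^3/Y^\kappa\le M^{-3}.$$
Being integers, these minors vanish. So the matrix has a nonzero integer kernel vector with entries at most $M^{O(1)}$ in absolute value.

This vector gives forms $F,G$ of degrees $\kappa,\kappa-1$ with $\alpha_iG(w_i)=g_iF(w_i)$ for all $i$. Here $G\ne0$, since otherwise the nonzero form $F$ would have $L>\kappa$ projective zeros.

Dividing by the common factor gives a section $P$ of some degree $e\le\kappa$. Its forms still have coefficients of size $M^{O(1)}$, so their resultant satisfies $0<|\operatorname{Res}|\le M^{O(1)}$. For all but at most $\kappa$ indices,
$$P(w_i)=\pm\delta(w_i)\,p_i.\tag{5}$$

**Step 3: common divisors are usually small.** We claim that in the window $w'_1,\dots,w'_L$ of *any* regular angle, at least half of the vectors have $\delta(w'_i)\preceq1$.

The resultant is unchanged, up to sign, by a change of basis of $\Lambda_x$. Taking a primitive $w$ as the first basis vector in the Sylvester matrix shows that $\delta(w)$ divides $\operatorname{Res}$.

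Fix a prime, and extend its valuation $\operatorname{ord}$ to the algebraic numbers. One of $F,G$ is nonzero modulo this prime. By Gauss's lemma, its value at $w'_i$ is a unit times at most $\kappa$ factors $\xi+\zeta i$ with $\min\{\operatorname{ord}\xi,\operatorname{ord}\zeta\}=0$.

If $\operatorname{ord}\zeta>0$, such a factor is always a unit. Otherwise let $i_0$ maximize its valuation over $1\le i\le L$. For $i\ne i_0$ we have $\operatorname{ord}(\xi+\zeta i)\le\operatorname{ord}(i-i_0)$, and these valuations sum to at most $\operatorname{ord}(L!)$. At the at most $\kappa$ indices $i_0$, we use $\delta\mid\operatorname{Res}$ instead. Combining all primes,
$$\prod_i\delta(w'_i)\le(|\operatorname{Res}|\cdot L!)^\kappa\le L^{O(L)}.$$
This proves the claim.

**Step 4: following the section until it grows.** Put $\psi(\varphi')=|P(Ka_{\varphi'})|$. By (5) and Step 3, $|P(w_i)|\preceq t/L^B$ for more than $\kappa$ indices $i$. By interpolation, the coefficients of $P$ in the basis $u,v$ obey the same bound. Hence
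$$\psi(\varphi')\preceq tL^{-B}(1+Y|\varphi'-\varphi|)^\kappa.\tag{6}$$

On the other hand, $\max\psi>t$. For $e\ge2$ this is the failure of (ii). For $e=1$, the form $G$ is a nonzero integer. Define $\ell'\in\mathbb Z^3$ by $\ell'\cdot p=G\,\ell\cdot p-F(x\times p)$, so that $\ell'\cdot x=G$. The vector $P(w)$ is orthogonal to $w$ and $\ell'$, and $x\times P(w)=Gw$. It follows that $P(w)=w\times\ell'$. Taking $w\perp\ell'$ gives $\max\psi\ge K>t$.

Let $I=[\varphi-r,\varphi+r]$ be the shortest such arc with $\max_I\psi=t$. By (6), $r\ge L^{B/\kappa-O(1)}/Y$. The function $\psi^2$ is a trigonometric polynomial of bounded degree. Markov's inequality for polynomials, applied after substituting $\tan((\varphi'-\varphi)/4)$, bounds its derivative on $I$ by $O(t^2/r)$. So $I$ has a subarc $I'$ of length $\gtrsim r$ on which $t/2\le\psi\le t$.

Let $\varphi'$ be a regular angle in the middle half of $I'$. For large $B$, (4) places the directions of its whole window in $I'$. By Step 3, this window contains a vector $w$ with $\delta(w)\preceq1$. The primitive vector $p=P(w)/\delta(w)\in\Lambda_w$ then satisfies $t\preceq|p|\preceq t$.

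Every vector of $\Lambda_w$ not parallel to $p$ has norm at least $|w|/|p|\succeq Yt$. Thus $\lambda_1(\Lambda_w)=|p|$. For large $B$ this exceeds $t/L^B$, so $\varphi'$ is good.

**Step 5: counting.** We have shown that each bad angle is the center of an arc in which a proportion $\gtrsim1$ of the angles are not bad. By the Vitali covering lemma, the angles that are not bad have measure $\gtrsim1$. The irregular ones have measure $O(1/L)$, so the good ones have measure $\gtrsim1$.

By (4), a given vector lies in the windows of a set of angles of measure $\preceq1/Y$. Hence the windows contain $\succeq Y$ good vectors, which is (i). ∎

### 5.3 Constructing the Dictionary

**Lemma 14.** Let $0<\varepsilon<1/20$ and $N^{3/4+\varepsilon}\le n\le N$. Some dictionary of size at most $n(\log N)^{O(1)}$ represents all but $O((N/n)^{12}\log N)$ points of $B_N$. There is a constant $C$ such that it represents all of $B_N$ if $n\ge CN^{4/5}$.

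*Proof.* Let $A$ be a large constant and $\omega=(\log N)^A$. Put each primitive vector $p$ with $|p|\le2N$, up to sign, into $D$ independently with probability $\min\{1,\omega n/|p|^3\}$. The expected size of $D$ is $\lesssim\omega n\log N$.

Let $p,p'$ be a reduced basis of a lattice $\Lambda_w$, with $|p|\le|p'|\le N$. The vectors $p'+jp$, for $0\le j\le|p'|/|p|$, are primitive and have norm at most $2|p'|$. Therefore
$$\Pr[\text{none of them is in }D]\le\exp\big(-\omega n/(8|p||p'|^2)\big).\tag{7}$$
If $D$ contains one of them as well as $p$, then $w^\perp$ is a span of $D$.

Let $x\in B_N$ be primitive, with $M=|x|$. If $M\le n^{1/3}$, then $\pm x\in D$. Otherwise $\log M\asymp\log N$, and we set
$$t=\max\{M/n,\ c_0M^{1/5}\},\qquad n_0=M/t\le n,$$
for a small constant $c_0$. We use the notation of Section 5.2, with $\varepsilon/2$ in place of $\varepsilon$.

*Case 1: $\lambda_1(\Lambda_x)<t^2$.* Let $w$ be a shortest vector of $\Lambda_x$, and let $p,p'$ be a reduced basis of $\Lambda_w$. If $|p||p'|^2\le n$, then $p\in D$, and by (7) $x$ is represented with probability at least $1-N^{-4}$. Otherwise $|p|\lesssim|w|^2/n\le t^5/M$, and we call $x$ *exceptional*.

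*Case 2: Lemma 13(i) holds.* On each of the $\succeq Y$ lines, a reduced basis has $t\preceq|p|\preceq\sqrt K$ and $|p'|\preceq K/|p|$. In particular $n_0|p|/K^2\preceq Y^{-1/2}$. By (7), the line is spanned in the manner above with probability
$$\succeq\min\Big\{1,\frac{n_0}{|p|^3}\Big\}\cdot\frac{\omega n_0|p|}{K^2}\ \succeq\ \omega\min\Big\{\frac{n_0t}{K^2},\frac{n_0^2}{K^3}\Big\}=\frac\omega Y.$$
The vectors used are shorter than $x$, and distinct lines share only the direction of $x$. So these events are independent. For large $A$, the point $x$ is represented with probability at least $1-N^{-4}$.

*Case 3: Lemma 13(ii) holds.* We again call $x$ *exceptional*. Let $w_1,w_2$ be a reduced basis of $\Lambda_x$, with norms $\lambda_1\le\lambda_2$. Since $\lambda_1\lesssim\sqrt M=K/\sqrt Y$,
$$1\le\lambda_1(\Lambda_{w_1})\le|P(w_1)|\lesssim tY^{-e/2}.\tag{8}$$

By Markov's inequality and a union bound, some choice of $D$ has the stated size and represents every primitive point that is not exceptional. It remains to count exceptional points.

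Both kinds satisfy $1\lesssim t^5/M$; for Case 3 this follows from (8), as $t/Y=t^5/M$. For small $c_0$ this excludes $t=c_0M^{1/5}$. So an exceptional point has $t=M/n$ and $M>(c_0n)^{5/4}$, and there are none if $n\ge CN^{4/5}$.

Now restrict $M$ to a dyadic range. For $\rho\lesssim H\lesssim M$, consider the lines of height at most $H$ that contain a primitive vector of norm at most $\rho$. By (L2) and (L4), the number of integer points of norm $\lesssim M$ on them is
$$\lesssim\sum_{|p|\le\rho}\ \sum_{w\in\Lambda_p,\ |w|\le H}\frac{M^2}{|w|}\ \lesssim\ \sum_{|p|\le\rho}\frac{HM^2}{|p|}\ \lesssim\ \rho^2HM^2,\tag{9}$$
where $p$ and $w$ run over primitive vectors.

In Case 1, take $\rho\asymp t^5/M$ and $H\asymp t^2$ in (9). This gives $\lesssim t^{12}$ points.

In Case 3 with $e\ge3$, take $\rho\asymp tY^{-3/2}$ and $H\asymp\sqrt M$. This gives $\lesssim t^2Y^{-3}M^{5/2}\le M^3Y^{-3}=t^{12}$ points.

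In Case 3 with $e=2$, write
$$P(y_1w_1+y_2w_2)=y_1^2p_0+y_1y_2p_1+y_2^2p_2,\qquad p_j\in\mathbb Z^3.$$
By (ii), $|p_j|\le\rho_j$ for some $\rho_j\asymp t\lambda_1^{2-j}\lambda_2^j/K^2$. The $p_j$ are independent, because the coordinates $F,y_1G,y_2G$ of $P$ are independent quadratic forms. The identity $P(w)\cdot w=0$ reads
$$w_1\cdot p_0=0,\quad w_2\cdot p_0=-w_1\cdot p_1,\quad w_2\cdot p_1=-w_1\cdot p_2,\quad w_2\cdot p_2=0.$$
So $(w_1,p_0,p_1,p_2)$ determines $w_2$, and hence $x=\pm w_1\times w_2$.

Restrict $\lambda_1$ to a dyadic range too. Sum (L4) over the primitive part of $p_0$ and its multiples. Since $\rho_0\lesssim\lambda_1^2$, this leaves $\lesssim\rho_0^3+\lambda_1^2\rho_0^2\lesssim\lambda_1^2\rho_0^2$ pairs $(w_1,p_0)$. The number of points $x$ is thus
$$\lesssim\lambda_1^2\rho_0^2\rho_1^3\rho_2^3\asymp t^8M^9/K^{16}=M^3/Y^{10}\le t^{12}.$$

Altogether, each dyadic range of $M$ contains $\lesssim(M/n)^{12}\log N$ exceptional primitive points. Each has $\lesssim N/M$ multiples in $B_N$. Summing over the ranges finishes the proof. ∎

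*Proof of the main theorem.* Part (a) follows from Lemma 11 with $n=N^{4/5}/2$, and Lemma 14 with $n=CN^{4/5}$ and $\varepsilon=1/25$.

For (b), if $m\le N^{3/4}$, then $\Phi=m$ and Theorem 9(a) applies. So let $m>N^{3/4}$.

For the lower bound, apply Lemma 11 with $n=\min\{\Phi,N^{4/5}/2\}$. The expected number of samples in $T$ is $\gtrsim mN^9/n^{12}\ge n$. So with high probability their number $m'$ is $\gtrsim n$. Given $m'$, they are independent and uniform in $T$. Apply Lemma 3 to dictionaries of size at most $n/\log N$, with $\eta^2\asymp1/\log N$. With high probability, none of them represents all $m'$ samples.

For the upper bound we may assume $\varepsilon<1/20$, and by (a) that $\Phi<N^{4/5}$. Apply Lemma 14 with $n=\max\{\Phi,N^{3/4+\varepsilon/2}\}$. The expected number of unrepresented samples is $\lesssim mN^9n^{-12}\log N\le\Phi\log N$. Add these samples to the dictionary and use Markov's inequality. ∎

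## 6. Application: Data Harder Than Uniform Samples

For $s=d-1$, the pencil construction can be iterated through the dimensions.

**Theorem 15.** Let $d\ge3$, $s=d-1$ and $\beta=1/(d-2+2^{1-d})$, so that $\beta>\gamma$. There is a probability measure $\nu$ on $B_N$ with $\nu(\operatorname{rep}(D))\lesssim|D|/N^\beta$ for every dictionary $D$. Consequently:

(a) $n_{d-1}(B_N)\gtrsim N^\beta$.

(b) For fixed $\varepsilon>0$, large $N$ and $m\le N^{\beta-\varepsilon}$, a set of $m$ independent samples from $\nu$ needs $\gtrsim m$ dictionary vectors with probability at least $1-e^{-m}$.

*Proof.* Put $a_d=d-2+2^{1-d}$, so that $2a_d-a_{d-1}=d-1$. Let $\tau\ge1$. For each $d\ge2$ we construct a measure $\nu_d$ on primitive vectors of norm $\lesssim\tau^{a_d}$. Under it, the vectors that are $(d-1)$-represented by any $D$ will have measure $\lesssim|D|/\tau$. We may assume $|D|\le\tau$.

For $d=2$, take a uniform coprime pair in $[1,\sqrt\tau]^2$. There are $\gtrsim\tau$ such pairs, and they are pairwise nonparallel.

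For $d\ge3$, draw $y$ from $\nu_{d-1}$. Independently, draw a uniform coprime pair with $1\le u\le\tau^{a_d-a_{d-1}}$ and $1\le v\le\tau^{a_d}$. Output $(uy,v)$. Given $y$, there are $\gtrsim\tau^{d-1}$ equally likely, pairwise nonparallel outputs. They all lie in the plane $U_y$ spanned by $(y,0)$ and the last unit vector.

A span of $D$ that does not contain $U_y$ contains at most one of these outputs. Such spans contribute probability $\lesssim(|D|/\tau)^{d-1}\le|D|/\tau$.

If a span contains $U_y$, deleting the last coordinate lowers its dimension to at most $d-2$. Then $y$ is $(d-2)$-represented by the projection of $D$. By induction this has probability $\lesssim|D|/\tau$.

Take $\tau$ to be a small constant times $N^\beta$. Part (a) is immediate. Part (b) follows from Lemma 3, with $\eta^2\asymp N^{-\varepsilon}$ and $n$ a small constant times $m$. ∎

**Note:** for $d=3$, Theorem 10(a) shows that $\beta=4/5$ cannot be increased. In the plane, the best choice of data therefore needs $(\frac54+o(1))\log_2m$ bits per coordinate to force a linear dictionary. Uniform data need $\frac43\log_2m+O(1)$.

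## 7. Open Questions

At polynomial precision, Theorem 9 gives the order of magnitude of the dictionary size but not its leading constant.

**Question 1.** Let $N=m^\alpha$ with $\alpha>1/\gamma$. Does $n_s(X)/m$ converge for uniform data? For which $\alpha$ is the limit $\frac{d-s}{d-1}$?

The exponent for the whole cube is determined here only in the plane.

**Question 2.** Is Theorem 15(a) tight for $d\ge4$? Does $n_s(B_N)$ exceed $N^\gamma$ by a power of $N$ when $s\le d-2$?

The dictionary of Lemma 14 is random.

**Question 3.** For $d=3$ and $s=2$, is there an explicit dictionary of size $O(N^{4/5})$ for $B_N$?

## 8. Conclusion

For fixed $d$ and $s$, the linear lower bound for generic dictionary learning extends to uniform integer data exactly up to $m\asymp N^\gamma$. Past this threshold, in the projective plane, the dictionary size is governed by pins that lie in pencils of low-height lines. They make it grow like $m^{1/13}$ until it reaches $N^{4/5}$, which is enough for the whole cube up to logarithmic factors.

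## References

1. N. Alon, Economical coverings of sets of lattice points, *Geom. Funct. Anal.* 1 (1991).
2. M. Balko, J. Cibulka and P. Valtr, Covering lattice points by subspaces and counting point-hyperplane incidences, arXiv:1703.04767.
3. I. Bárány, G. Harcos, J. Pach and G. Tardos, Covering lattice points by subspaces, arXiv:math/0102030.
4. E. Bombieri and J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.* 59 (1989).
5. J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, 1959.
6. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* 24 (1983).
7. D. Kleinbock and G. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, *Ann. of Math.* 148 (1998).
8. R. Mulayoff and T. Michaeli, On the minimal overcompleteness allowing universal sparse representation, arXiv:1804.04897.
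9. P. Pudlák and V. Rödl, Some combinatorial-algebraic problems from complexity theory, *Discrete Math.* 136 (1994).
10. L. Rónyai, L. Babai and M. K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, *J. Amer. Math. Soc.* 14 (2001).
11. W. M. Schmidt, Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height, *Duke Math. J.* 35 (1968).
12. M. Sitharam, M. Tarifi and M. Wang, Combinatorial rigidity of incidence systems and application to dictionary learning, arXiv:1603.04109.
13. B. Sudakov and I. Tomon, Evasive sets, covering by subspaces, and point-hyperplane incidences, arXiv:2207.13077.
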